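# The Value of Clean Samples in Sequential Prediction with Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction with abstentions under clean-label injections, when the clean distribution $\mu$ is unknown but the learner receives $N$ samples from it in advance. Yu and Blanchard reduce distribution-free learning to this setting. For classes of small VC dimension and reduction dimension, their weak learner has abstention error $\tilde O(T/N)$ against adaptive adversaries. We determine how much of this guarantee survives for general classes of VC dimension $d$, where $11\le d\le T$. If the adversary sees the samples, the error can be linear for every $N$. If the samples are private, the optimal abstention error is
$$\Theta\big(T\cdot\min\{1,\sqrt{dT}/N\}\big).$$
This rate is attained with $O(d\log(2+N/d))$ mistakes, even under censored feedback, and any learner that beats it makes $\Omega(T)$ mistakes. The lower bound uses a VC class on which the learner's own abstentions let the adversary identify the private samples. For fixed $d$, replacing knowledge of $\mu$ therefore takes $\tilde\Theta(T^{3/2})$ samples. Against oblivious adversaries, we show that the optimal combined error for fixed $d$ is instead $\tilde\Theta(1+\sqrt{T/N})$.

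## 1 Introduction

In online classification, a learner sees instances $x_1,\dots,x_T$ one at a time and must guess each label before it is revealed. The difficulty is governed by the VC dimension when the instances are i.i.d. [VC71], and by the Littlestone dimension when they are arbitrary [Lit88]. The latter is already infinite for thresholds.

Goel, Hanneke, Moran and Shetty [GHMS23] proposed a model between these cases. An adversary mixes correctly labeled instances of its choice into an i.i.d. stream from a distribution $\mu$. The learner may abstain, and pays for an abstention only on clean rounds. When $\mu$ is known, they achieve error $O(d^2\log T)$ for every class of VC dimension $d$. Blanchard, Edelman, Goel, Narayanan and Yu [BEGNY26] improved this to $O(d\log T)$.

**Learning with abstentions from clean samples.** When $\mu$ is unknown, error $\Omega(\sqrt T)$ is unavoidable [EG26, YB26]. Yu and Blanchard [YB26] showed that every VC class is learnable against oblivious adversaries, and the optimal rate there is now known to be $\Theta(\sqrt{dT})$ [BEGNY26]. The known guarantees against adaptive adversaries need more structure, such as finite reduction dimension [YB26, BEGNY26], finite inference or certificate dimension [EG26], or small brackets [Mon26]. Both [YB26] and [BEGNY26] ask whether finite VC dimension suffices.

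The method of [YB26] rests on a weak learner that is handed $N$ clean samples. It makes $O(d^2\log T)$ mistakes and has abstention error $\tilde O(d^2DT/N)$, where $D$ is the reduction dimension. Their conclusion singles out learning from $T^{1-\Omega(1)}$ clean samples as the missing step for general classes. Edelman and Goel [EG26] similarly ask whether polynomially many samples can replace access to $\mu$. We study the quantitative form of these questions.

> *How much are $N$ clean samples worth for a general class of VC dimension $d$?*

**Our contributions.** Our main result is a lower bound. Even if the samples are never shown to the adversary, a learner must make $\Omega(T)$ mistakes or have abstention error $\Omega(T\min\{1,\sqrt{dT}/N\})$. Thus the $T/N$ rate of the weak learner degrades by a factor $\sqrt T$ without the reduction dimension. If the samples are shown to the adversary, as in [YB26], no number of them gives sublinear error. The case $N=0$ answers the adaptive learnability question negatively.

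We give an algorithm that matches the lower bound up to a universal constant, simultaneously in $d$, $N$ and $T$. We also determine the value of clean samples against oblivious adversaries, up to factors in $d$ and $\log T$. Table 1 summarizes the rates.

| Adversary | Optimal combined error |
|---|---|
| Oblivious | $1+\sqrt{T/N}$ |
| Adaptive, does not see the sample | $1+\min\{T,\ T^{3/2}/N\}$ |
| Adaptive, sees the sample | $T$ |

*Table 1: Worst-case rates for fixed VC dimension $d\ge11$ and $N\ge1$ clean samples, up to logarithmic factors.*

The techniques come partly from adaptive data analysis [DFH+15]. Hardt and Ullman [HU14] and Steinke and Ullman [SU15] combine fingerprinting codes with encryption to identify a hidden sample from answers to statistical queries. We follow their plan, but their results do not apply directly. Our learner is never asked to estimate anything, and all labels must come from one fixed function in a class of bounded VC dimension. The main new ingredient is a class that forces the learner into a fingerprinting game under these constraints.

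**Organization.** Section 2 gives the setup and Section 3 states the results. Section 4 describes the algorithm, Section 5 the hard class, and Section 6 the adversary. Section 7 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Abstention learning setup.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. The adversary fixes a distribution $\mu$ and a target $f^\star\in\mathcal F$, both unknown to the learner. The learner then receives a *sample* of $N$ independent unlabeled draws from $\mu$. Each round $t\in[T]$ has four steps.

1. The adversary picks a hidden bit $c_t$.
2. If $c_t=0$, then $x_t$ is a fresh draw from $\mu$. Otherwise the adversary picks $x_t$.
3. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\perp\}$.
4. The label $y_t=f^\star(x_t)$ is revealed.

We call this *full feedback*. Under *censored feedback*, step 4 is skipped when $\hat y_t=\perp$. The two errors are
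$$\mathrm{MisErr}=\sum_{t}\mathbf 1[\hat y_t=1-y_t],\qquad \mathrm{AbsErr}=\sum_t\mathbf 1[c_t=0,\ \hat y_t=\perp],$$
and their sum is the *combined error*. Learners may be randomized and computationally unbounded.

**Oblivious and adaptive adversaries.** An *oblivious* adversary fixes the times and values of its injections before play. An *adaptive* adversary may use past instances and past outputs of the learner. Unless stated otherwise the sample is *private*: the adversary can learn about it only through those outputs. Our lower bounds draw $(\mu,f^\star)$ at random before play, and this choice can be fixed by averaging.

**Further notation.** For $V\subseteq\mathcal F$, let $V^{x\to y}=\{f\in V:f(x)=y\}$. For a sequence $S=(z_1,\dots,z_n)$, let $\tau(V,S)$ be the number of vectors $(f(z_1),\dots,f(z_n))$ with $f\in V$. The VC dimension is the largest $n$ for which this number can equal $2^n$. We assume these counts are measurable. We write $S_{\le l}$ for a prefix and $S_{-i}$ for $S$ without its $i$-th entry. Logarithms are natural, $\lesssim$ and $\asymp$ hide universal constants, and $1/0=\infty$.

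## 3 Main Results

We begin with the guarantee of our algorithm SoftVote, described in Section 4.

**Theorem 1.** *Let $\mathcal F$ have VC dimension at most $d$, where $1\le d\le T$, and let $N\ge0$. Against every adaptive adversary, even under censored feedback, SoftVote satisfies*
$$\mathrm{MisErr}\le14\,d\log\big(e(1+N/d)\big)\quad\text{and}\quad \mathbb E[\mathrm{AbsErr}]\lesssim T\min\Big\{1,\frac{\sqrt{dT}}N\Big\}.$$

One might hope to reduce the abstention error by accepting more mistakes, as in the tradeoffs of [YB26]. Our main result rules this out unless the number of mistakes is linear.

**Theorem 2.** *For every $d\ge11$ there is a class of VC dimension at most $d$, on a countable domain, with the following property. For every $T\ge1$, every $N\ge0$ and every learner, some adaptive adversary forces*
$$\mathbb E[\mathrm{MisErr}]\ge\frac T{24}\qquad\text{or}\qquad \mathbb E[\mathrm{AbsErr}]\ge\frac T{6400}\min\Big\{1,\frac{\sqrt{dT}}N\Big\}.$$
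*This holds under full feedback, even if the sample comes with its labels. If the adversary sees the sample, the second bound can be replaced by $T/12$ for every $N$.*

The weak learner of [YB26] takes its sample from the stream, where the adversary sees it. By the last sentence of Theorem 2, its adaptive guarantee cannot hold for all VC classes, whatever the algorithm or the sample size.

Together, the two theorems give the minimax rate.

**Corollary 3.** *For $11\le d\le T$ and $N\ge0$, the optimal expected combined error against adaptive adversaries, in the worst case over classes of VC dimension at most $d$, is of order*
$$T\min\Big\{1,\frac{\sqrt{dT}}N\Big\}+d\log\frac{eT}d$$
*under both full and censored feedback.*

Sublinear error therefore requires $N\gg\sqrt{dT}$. Matching the rate $\sqrt{dT}$, which needs no samples against oblivious adversaries, takes $N\asymp T$. Matching the rate $d\log(eT/d)$ available when $\mu$ is known takes $N\asymp T^{3/2}/(\sqrt d\log(eT/d))$.

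Against oblivious adversaries, the samples help from the start, and a tradeoff between the two errors remains.

**Theorem 4.** *Assume full feedback, and let $N\ge1$ and $r\in[T]$.*

1. *For every class of VC dimension at most $d$, with $d\ge1$, some learner achieves against every oblivious adversary*
$$\mathrm{MisErr}\lesssim rd\log\Big(2+\frac{N+T}d\Big),\qquad \mathbb E[\mathrm{AbsErr}]\lesssim\frac{dT}{rN}+d\log\Big(1+\frac TN\Big).$$
2. *There is a class of VC dimension one on which every learner has, against some oblivious adversary, $\mathbb E[\mathrm{MisErr}]\ge r/8$ or $\mathbb E[\mathrm{AbsErr}]\ge T/(16rN)$.*

### 3.1 Overview of our approach

**Instances that carry keys.** In the hard class, each clean instance has a name and carries that name's one-time pads. An injected instance looks the same, except that it contains a message encrypted for a chosen set $R$ of names. A learner that has seen no name in $R$ cannot tell it from a clean instance.

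The message describes earlier positive instances, and all later positive instances can decrypt it. As a result, a few positive instances determine the labels of the others, which keeps the VC dimension bounded. The adversary removes from $R$ every name that has appeared in the stream. Only the private sample can then detect an injection.

**Tracing the sample.** A good learner must usually predict when none of its keys decrypts, since the instance may be clean. It must usually abstain when all its remaining keys decrypt, since the label may be a fair coin. These two constraints are the marking assumption of a fingerprinting code. By injecting instances with random sets $R$, the adversary can find and remove $n$ names in $O(n^2)$ rounds.

We use $\Theta(d)$ copies of the construction, with total mass $\epsilon$. Each copy receives about $\epsilon N/d$ samples and $T/d$ rounds. Tracing succeeds when $\epsilon N\lesssim\sqrt{dT}$, which gives abstention error of order $\epsilon T$.

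## 4 Abstention learning with a private sample

Our basic predictor uses the rule of [GHMS23, BEGNY26], which abstains when neither label would shrink a potential by a constant factor. We take the number of projections as the potential:
$$\mathrm{vote}(V,S,x)=\begin{cases}\perp&\text{if }\min_y\tau(V^{x\to y},S)\ge\frac34\tau(V,S),\\ \arg\max_y\tau(V^{x\to y},S)&\text{otherwise.}\end{cases}$$
Ties go to $0$. The vote does not depend on the order of $S$.

**Lemma 5.** *Let $V\ne\emptyset$ have VC dimension at most $d$, and let $S=(z_1,\dots,z_n)$.*

1. *If $\mathrm{vote}(V,S,x)=1-y$, then $\tau(V^{x\to y},S)<\frac34\tau(V,S)$.*
2. *At most $3d$ indices $i$ satisfy $\mathrm{vote}(V,S_{-i},z_i)=\perp$.*

Following Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23], we turn this leave-one-out bound into an exponential bound by averaging over prefixes. For $S$ of length $2n$ and $y\in\{0,1,\perp\}$, let
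$$q_y(V,S,x)=\frac1n\sum_{l=n}^{2n-1}\mathbf 1[\mathrm{vote}(V,S_{\le l},x)=y],\qquad \rho(V,S)=\mathbb E_{x\sim\mu}\,q_\perp(V,S,x).$$

**Lemma 6.** *For fixed $V$ as in Lemma 5 and $S\sim\mu^{2n}$, we have $\mathbb E\,e^{n\rho(V,S)/4}\le e^{3d/2}$.*

The version space depends on the sample through the adversary's reactions. We limit this dependence by splitting the sample into groups and aggregating their answers at random, a standard device in adaptive data analysis [FS17, Bla23].

> **Algorithm 1: SoftVote**
>
> Set $m=\lceil\sqrt{T/d}\rceil+1$ and $n=\lfloor N/(2m)\rfloor$. If $n=0$, always abstain. Otherwise take disjoint groups $S_1,\dots,S_m$ of $2n$ samples each, and set $\mathcal F_1=\mathcal F$. In round $t$:
>
> 1. Compute $P_t(y)=\frac1m\sum_{i}q_y(\mathcal F_t,S_i,x_t)$ for $y\in\{0,1,\perp\}$.
> 2. Draw $\hat y_t$ from the distribution $\pi_t(y)\propto(P_t(y)-\frac14)_+^2$.
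> 3. After a mistake, set $\mathcal F_{t+1}=\mathcal F_t^{x_t\to y_t}$. Otherwise set $\mathcal F_{t+1}=\mathcal F_t$.

The cutoff at $1/4$ ensures that every mistake is shared by a constant fraction of the votes. The square makes the output reveal little about any one group. We prove this with the leave-many-out argument of Blanc [Bla23].

**Lemma 7.** *Fix $\mu$, $f^\star$ and a deterministic adaptive adversary, and let $H_t=(c_s,x_s,\hat y_s)_{s\le t}$. Then $\sum_{i=1}^m I(S_i;H_T)\le4032\,T/m$, where $I$ denotes mutual information.*

With our choice of $m$, the average information per group is $O(d)$. This has the same order as the exponent in Lemma 6, and Theorem 1 follows (Appendix C).

## 5 Construction of the hard class

Fix positive integers $T$, $K$ and $\lambda$. The elements of $[K]$ are called *names*.

**The tree of injections.** The target must be fixed before play, so we prepare one instance for every possible sequence of adversarial choices. A *decoration* is a triple $(j,R,y)$ with $j\in[K]$, $R\subseteq[K]\setminus\{j\}$ and $y\in\{0,1\}$. Take the complete tree of depth $T$ whose arity is the number of decorations, and let $\mathcal N$ be its set of non-root nodes.

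Write $\beta\prec\gamma$ if $\beta$ is a strict ancestor of $\gamma$. Fix a total order $<$ on $\mathcal N$ that extends $\prec$. Write $\beta\lhd\gamma$ if $\beta<\gamma$ and $\beta\not\prec\gamma$.

**Instances.** A *slot* is a pair $(\beta,e)$ with $\beta\in\mathcal N$ and $e\in\mathcal N\sqcup[K]$. The slots with first coordinate $\beta$ form *block* $\beta$. We order slots by block and then by $e$, with nodes before names. An instance $x$ consists of a name and a word $x[\beta,e]\in\{0,1\}^{\ell_\beta}$ in each slot.

The *cylinder* $C_\beta(x)$ is the set of instances that agree with $x$ on all blocks up to and including $\beta$. Any two cylinders are nested or disjoint.

A word is *marked* if it begins with $\lambda$ ones. We choose the lengths $\ell_\beta$ in increasing order of $\beta$. Only finitely many sets of instances can be defined by a condition on the blocks before $\beta$. We take $\ell_\beta$ large enough to fix an injection $\mathrm{enc}_\beta$ from these sets into the marked words of length $\ell_\beta$.

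**A random target.** For each non-leaf node, including the root, draw an independent uniform bijection from its children to the decorations. Each $\gamma\in\mathcal N$ thus receives a decoration $(j_\gamma,R_\gamma,y_\gamma)$. Call $\gamma$ *positive* if $y_\gamma=1$ and $j_\gamma\in R_\beta$ for every $\beta\prec\gamma$ in $\mathcal N$ with $y_\beta=1$.

Draw an independent uniform *pad* $w[\beta,e]\in\{0,1\}^{\ell_\beta}$ for each slot. Let $\nu_j$ be the law of an instance with name $j$, with $x[\beta,j]=w[\beta,j]$ for all $\beta$, and with fresh uniform words in all other slots. We call these fresh words *filler*.

We now define instances $x_\gamma$ and cylinders $C_\gamma=C_\gamma(x_\gamma)$ in increasing order of $\gamma$. Let
$$U_\gamma=\bigcup_{\text{positive }\alpha\prec\gamma}C_\alpha,\qquad W_\gamma=\bigcup_{\text{positive }\alpha<\gamma}C_\alpha .$$
Both sets are defined by conditions on the blocks before $\gamma$. Draw $x_\gamma\sim\nu_{j_\gamma}$ and overwrite the following filler words:

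- **(a)** $x_\gamma[\gamma,i]=w[\gamma,i]\oplus\mathrm{enc}_\gamma(U_\gamma)$ for each $i\in R_\gamma$;
- **(b)** $x_\gamma[\gamma,\delta]=w[\gamma,\delta]\oplus\mathrm{enc}_\gamma(W_\gamma)$ for each $\delta$ with $\gamma\lhd\delta$;
- **(c)** $x_\gamma[\beta,\gamma]=w[\beta,\gamma]$ for each $\beta\lhd\gamma$.

The *target* of this outcome is the indicator of $\bigcup_{\gamma\text{ positive}}C_\gamma$.

Step (a) writes the message described in Section 3.1. Steps (b) and (c) link nodes on different branches. They help bound the VC dimension, and they are invisible to a learner that sees only one branch.

**Decoding.** Given instances $b$ and $c$, find the first slot $(\beta,e)$ in which $b\oplus c$ is marked. If this slot exists and the word there is $\mathrm{enc}_\beta(U)$ for some $U$, let $\mathrm{Dec}(b,c)=C_\beta(b)\cup U$. Otherwise let $\mathrm{Dec}(b,c)=\emptyset$. This map does not depend on the random outcome, and $\mathrm{Dec}(c,c)=\emptyset$.

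An outcome is *regular* if, for all positive $\beta<\gamma$, all $b\in C_\beta$ and all $c\in C_\gamma$,
$$\mathrm{Dec}(b,c)=\begin{cases}C_\beta\cup U_\beta&\text{if }\beta\prec\gamma,\\ C_\beta\cup W_\beta&\text{if }\beta\lhd\gamma.\end{cases}\tag{1}$$

**Lemma 8.** *For fixed $T$ and $K$, the outcome is regular with probability tending to $1$ as $\lambda\to\infty$.*

Let $\mathcal X_0$ be the disjoint union of these finite instance spaces over all $(T,K,\lambda)$. Let $\mathcal F_0$ consist of the zero function and the targets of all regular outcomes, each extended by zero outside its own space.

**Lemma 9.** *The class $\mathcal F_0$ has VC dimension at most $11$.*

For Theorem 2, set $k=\lfloor d/11\rfloor$ and $\mathcal X=\{o\}\sqcup([k]\times\mathcal X_0)$. Let $\mathcal F$ contain the functions that vanish at $o$ and belong to $\mathcal F_0$ on each of the $k$ copies. A shattered set has at most $11$ points in each copy, so $\mathcal F$ has VC dimension at most $d$.

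## 6 Tracing procedure

Set
$$K=16(N+T),\qquad \epsilon=\min\Big\{1,\frac{\sqrt{kT}}{112N}\Big\},\qquad \sigma=\sqrt{\frac T{3k}},$$
and let $\lambda$ be large. Before play, the adversary runs the construction of Section 5 independently in each copy $h\in[k]$, obtaining laws $\nu_{h,j}$. On each copy, $f^\star$ is the target if the outcome is regular, and zero otherwise. The clean distribution is
$$\mu=(1-\epsilon)\delta_o+\frac{\epsilon}{kK}\sum_{h,j}\nu_{h,j}.$$

The adversary uses the scores of Tardos [Tar08] and removes names during play, as in dynamic traitor tracing [FT01, LDR+13, SU15].

> **Algorithm 2: The adversary Trace**
>
> Each copy has a pointer, initially at the root. Each pair $(h,j)\in[k]\times[K]$ is initially *active*, with score $0$. In round $t$:
>
> 1. Draw a type uniformly from {clean, probe, attack}, and independently a uniform pair $(h_t,j_t)$. Let $A_t=\{i\ne j_t:(h_t,i)\text{ is active}\}$.
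> 2. *Clean round.* Draw $x_t\sim\nu_{h_t,j_t}$ with probability $\epsilon$, and otherwise set $x_t=o$. Set $y_t=0$.
> 3. *Probe.* Draw $p_t\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Put each $i\in A_t$ in $R_t$ independently with probability $p_t$. Set $y_t=0$.
> 4. *Attack.* Set $R_t=A_t$. Let $y_t$ be a fair coin if $(h_t,j_t)$ is active, and $0$ otherwise.
> 5. In a probe or attack, move the pointer of copy $h_t$ to its child $\gamma$ with decoration $(j_t,R_t,y_t)$, and inject $x_\gamma$.
> 6. If the learner abstains on a probe, add $\dfrac{\mathbf 1[i\in R_t]-p_t}{\sqrt{p_t(1-p_t)}}$ to the score of $(h_t,i)$ for each $i\in A_t$.
> 7. Permanently deactivate $(h_t,j_t)$ and every pair with score at least $4\sigma$.

This is a legal adaptive adversary. Step 2 describes a fresh draw from $\mu$: the adversary reads $(h_t,j_t)$ from $x_t$, or draws the pair itself if $x_t=o$. It never looks at the sample.

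We analyze the *simplified game*, which differs in two ways. Steps (b) and (c) of the construction are omitted. The labels are declared to be the values $y_t$ of Algorithm 2, and $0$ on the sample. We extend the learner arbitrarily to unrealizable histories.

**Lemma 10.** *The expectations of $\mathrm{MisErr}$ and $\mathrm{AbsErr}$ in the real and simplified games differ by amounts that tend to $0$ as $\lambda\to\infty$.*

The *record* of a round consists of its draws in Algorithm 2, the node visited, the instance, the label and the learner's output. Let $\mathcal H_t$ be the $\sigma$-field generated by the learner's random seed, the sample and the records of rounds $1,\dots,t$. Let $\mathcal G_t$ be generated by $\mathcal H_{t-1}$, the pair $(h_t,j_t)$ and the pads of name $j_t$ in copy $h_t$.

Let $J$ be the set of (copy, name) pairs in the sample, and let $J_t=\{i\in A_t:(h_t,i)\in J\}$. These are the keys that the learner can still use in round $t$.

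**Lemma 11.** *In the simplified game there are $\mathcal G_t$-measurable distributions $(Q_{t,B})_{B\subseteq J_t}$ with the following property. Condition on $\mathcal G_t$, the type of round $t$, and those of $p_t,R_t,y_t$ that are defined. Then $x_t$ has law $Q_{t,R_t\cap J_t}$ in a probe or attack, and law $(1-\epsilon)\delta_o+\epsilon Q_{t,\emptyset}$ in a clean round.*

The output $\hat y_t$ is determined by $\mathcal G_t$ and $x_t$. Let $a_t(B)$ be the probability that it equals $\perp$ when $x_t\sim Q_{t,B}$. A good learner needs $a_t(\emptyset)$ near $0$ and $a_t(J_t)$ near $1$. It cannot maintain this gap for long.

**Lemma 12.** *In the simplified game:*

1. *For each $t$, the pair $(h_t,j_t)$ is active at the start of round $t$ with probability at least $7/8$.*
2. *$\sum_{t=1}^T\mathbb E[a_t(J_t)-a_t(\emptyset)]\le T/4$.*

**Proof of Theorem 2.** Consider first the simplified game. In an attack with an active pair, Lemma 11 shows that $y_t$ is a fair coin independent of $x_t$, given $\mathcal G_t$. Any prediction is then wrong with probability $1/2$. Each type has probability $1/3$, so Lemma 12(1) gives
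$$6\,\mathbb E[\mathrm{MisErr}]\ge\sum_t\mathbb E\big[(1-a_t(J_t))\,\mathbf 1[(h_t,j_t)\text{ active}]\big]\ge\frac{7T}8-\sum_t\mathbb E\,a_t(J_t).$$
The clean rounds give
$$\frac3\epsilon\,\mathbb E[\mathrm{AbsErr}]\ge\sum_t\mathbb E\,a_t(\emptyset).$$
By Lemma 12(2), the two left-hand sides sum to at least $5T/8$. By Lemma 10, for large $\lambda$ the real game satisfies
$$6\,\mathbb E[\mathrm{MisErr}]+\frac3\epsilon\,\mathbb E[\mathrm{AbsErr}]\ge\frac T2.$$
This inequality also holds for some fixed outcome of the construction. Hence $\mathbb E[\mathrm{MisErr}]\ge T/24$ or $\mathbb E[\mathrm{AbsErr}]\ge\epsilon T/12$. Since $k\ge d/22$ and $12\cdot112\sqrt{22}<6400$, the first claim follows.

If the adversary sees the sample, it takes $\epsilon=1$ and deactivates $J$ before round $1$. The proofs of Lemmas 10, 11 and 12(1) are unchanged. Now $J_t=\emptyset$ for every $t$, so the sum in Lemma 12(2) is zero and the same calculation applies. ∎

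## 7 Conclusion

We determined the worst-case value of $N$ clean samples against adaptive injections. For general VC classes the samples help only while they stay hidden, and the learner's outputs gradually expose them. Two questions remain.

**Simpler hard classes.** Our instances are extremely long, and our construction needs $d\ge11$. Classes of VC dimension one have small reduction dimension and admit abstention error $\tilde O(T/N)$ [YB26]. We do not know whether the rate $T^{3/2}/N$ already occurs at $d=2$.

**The dimension dependence for oblivious adversaries.** Theorem 4 is tight in $T$ and $N$ up to logarithms. We have not determined its optimal dependence on $d$.

## References

- [ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.
- [BEGNY26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
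- [Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023. Full version: arXiv:2302.08661.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [EG26] E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111.
- [FS17] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.
- [FT01] A. Fiat, T. Tassa. Dynamic traitor tracing. Journal of Cryptology, 2001.
- [GHMS23] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
- [HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
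- [LDR+13] T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, B. de Weger. Dynamic Tardos traitor tracing schemes. IEEE Transactions on Information Theory, 2013.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
- [SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM, 2008.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications, 1971.
- [YB26] J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

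## A Standard inequalities

**(F1) Sauer–Shelah.** If $V$ has VC dimension at most $d$, with $d\geq1$, then $\tau(V,S)\le(e(1+|S|/d))^d$.

**(F2) Edge density [HLW94].** A set $Q\subseteq\{0,1\}^n$ of VC dimension at most $d$ spans at most $d|Q|$ edges of the hypercube.

**(F3) Donsker–Varadhan,** in the form used to control bias (see [RZ16]). If $\phi$ is bounded and $Y'$ is a copy of $Y$ independent of $X$, then $\mathbb E\,\phi(X,Y)\le I(X;Y)+\log\mathbb E\,e^{\phi(X,Y')}$.

**(F4) Variational bound.** For any distribution $Q_Z$ that depends only on $Z$, we have $I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X,Z}\,\|\,Q_Z)$.

**(F5) Kolmogorov–Doob.** A martingale with $M_0=0$ satisfies $\mathbb P[\max_{t\le T}M_t\ge z]\le\mathbb E[M_T^2]/z^2$ for every $z>0$.

## B Proofs of Section 3

**Proof of Corollary 3.** For the upper bound, run SoftVote on $\min\{N,\lceil T^{3/2}/\sqrt d\rceil\}$ of the samples. Theorem 1 gives $O(d\log(eT/d))$ mistakes. Discarding samples adds only $O(d)$ to the abstention bound.

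Theorem 2 gives the first term of the lower bound. The second term is standard. Take the uniform distribution on $[d]\times[0,1]$, an independent uniform threshold in each copy, and no injections. The unlabeled sample carries no information about the thresholds.

Suppose $x_t$ falls in a copy that holds $n$ earlier points. Given the past, the threshold is uniform on an interval, whose expected length is $2/(n+2)$. When $x_t$ falls in this interval, any output is charged with probability at least $1/4$ on average. Since $\mathbb E\,n=(t-1)/d$, Jensen's inequality bounds the expected combined error below by
$$\sum_{t=1}^T\frac1{2((t-1)/d+2)}\gtrsim d\log\frac{eT}d.\qquad∎$$

**Proof of Theorem 4, part 1.** Split time into at most $r$ epochs of length at most $L=\lceil T/r\rceil$. In each epoch, let $S$ consist of the sample and all instances from earlier epochs. Let $V_t$ be the set of functions consistent with the labels seen so far in the current epoch. Output $\mathrm{vote}(V_t,S,x_t)$. Lemma 5(1) and (F1) bound the mistakes in each epoch by $O(d\log(2+(N+T)/d))$.

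Fix the injections, and let $n_e$ be $N$ plus the number of clean rounds in the first $e$ epochs. Consider a clean round $t$ of epoch $e$, and condition on the earlier instances of that epoch. This fixes $V_t$. The $n_{e-1}$ clean entries of $S$ and the instance $x_t$ remain exchangeable. By Lemma 5(2), the learner abstains with probability at most $3d/n_{e-1}$. Since $n_e-n_{e-1}\le L$,
$$\frac{\mathbb E[\mathrm{AbsErr}]}{3d}\le\sum_e\frac{n_e-n_{e-1}}{n_e}+L\sum_e\Big(\frac1{n_{e-1}}-\frac1{n_e}\Big)\le\log\Big(1+\frac TN\Big)+\frac LN.\qquad∎$$

**Proof of Theorem 4, part 2.** We dilute the tree construction of [YB26, EG26]. The domain is the infinite rooted tree in which every node has children numbered $0,1,2,\dots$. The class contains the indicators $f_v$ of the paths from the root to a node $v$, and it has VC dimension one.

Let $L=\lfloor T/r\rfloor$ and $\theta=1/(2N)$. Let $\mu_v$ put mass $1-\theta$ on the root and spread mass $\theta$ uniformly over children $1,\dots,4T$ of $v$.

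The *reference adversary* takes $\mu$ to be the point mass at the root and corrupts every round. It generates $r$ phases in advance, starting from the root $v_0$. Phase $e$ is as follows.

1. Draw $s_e$ uniformly from $[L]$, and show $s_e-1$ draws from $\mu_{v_{e-1}}$.
2. Show a uniform child $u_e$ of $v_{e-1}$ among those numbered $1,\dots,4T$.
3. If $u_e$ was not shown before, set $v_e=u_e$ with probability $1/2$. In all other cases let $v_e$ be child $0$ of $v_{e-1}$.

The target is $f_{v_r}$, and any remaining rounds show the root. Every child shown in step 1 has label $0$.

Let $a_e$ be the probability that the learner abstains in step 2 of phase $e$. The node $u_e$ is new with probability at least $3/4$, and its label is then a fresh fair coin. Therefore $\mathbb E[\mathrm{MisErr}]\ge\frac12\sum_e(\frac34-a_e)$. If every $a_e\le1/2$, this is at least $r/8$.

Otherwise fix $e$ with $a_e>1/2$. A second adversary generates and injects the first $e-1$ phases in the same way. It uses $\mu=\mu_{v_{e-1}}$ and target $f_{v_{e-1}}$, and leaves the next $L$ rounds clean.

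The sample consists only of the root with probability $(1-\theta)^N\ge1/2$, independently of the stream. Given this event, the $s$-th clean round shows a child and causes an abstention with probability $\theta\,\mathbb P[\text{abstain on }u_e\mid s_e=s]$, where the latter probability refers to the reference run. Summing over $s$ gives
$$\mathbb E[\mathrm{AbsErr}]\ge\frac{\theta La_e}2\ge\frac T{16rN}.\qquad∎$$

## C Proofs of Section 4

**Proof of Lemma 5.** Part 1 follows from the definition of the vote.

For part 2, the projection of $V$ on $S$ spans exactly $\tau(V,S)-\tau(V,S_{-i})$ hypercube edges in direction $i$. If $\mathrm{vote}(V,S_{-i},z_i)=\perp$, then
$$\tau(V,S)=\tau(V^{z_i\to0},S_{-i})+\tau(V^{z_i\to1},S_{-i})\ge\tfrac32\tau(V,S_{-i}).$$
So direction $i$ has at least $\tau(V,S)/3$ edges. By (F2), at most $3d$ directions have this property. ∎

**Proof of Lemma 6.** For $n\le l<2n$, let $X_l=\mathbf 1[\mathrm{vote}(V,S_{\le l},z_{l+1})=\perp]$ and $p_l=\mathbb E[X_l\mid S_{\le l}]$. Write $X=\sum_lX_l$, and note that $\sum_lp_l=n\rho(V,S)$.

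Reading the sequence forwards, we have $\mathbb E[2^{-X_l}\mid S_{\le l}]=1-p_l/2\le e^{-p_l/2}$. Hence $\mathbb E[2^{-X}e^{n\rho(V,S)/2}]\le1$.

Reading it backwards, condition on the multiset $\{z_1,\dots,z_{l+1}\}$ and on $z_{l+2},\dots,z_{2n}$. This determines $X_{l'}$ for all $l'>l$. By exchangeability and Lemma 5(2), the conditional probability that $X_l=1$ is at most $3d/n$. Applying this for $l=n,n+1,\dots$ in turn gives $\mathbb E[2^X]\le(1+3d/n)^n\le e^{3d}$.

The Cauchy–Schwarz inequality combines the two bounds. ∎

**Proof of Lemma 7.** For $g\in[m]^m$, let $G\subseteq[m]$ be the set of its entries, and define
$$P_t^g(y)=\frac1m\sum_{l=1}^mq_y(\mathcal F_t,S_{g_l},x_t),\qquad \pi_t^g(y)\propto\big(P_t^g(y)-\tfrac14\big)_+^2+\frac1m.$$
The distribution $\pi^g_t$ is a function of $S_G=(S_i)_{i\in G}$, $H_{t-1}$ and $x_t$. Given $H_{t-1}$, the pair $(c_t,x_t)$ is independent of the sample. Independence of the groups, the chain rule and (F4) give
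$$\sum_{i\notin G}I(S_i;H_T)\le I(S_{[m]\setminus G};H_T\mid S_G)\le\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\pi_t\,\|\,\pi_t^g).\tag{2}$$

We bound the average of this divergence over uniform $g$, with everything else fixed. For weights $a_y\ge0$ and $b_y>0$ with sums $A>0$ and $B$, the inequality $\log z\le z-1$ gives
$$A\cdot\mathrm{KL}\Big(\frac aA\,\Big\|\,\frac bB\Big)=\sum_ya_y\log\frac{a_y}{b_y}+A\log\frac BA\le\sum_y\frac{(a_y-b_y)^2}{b_y}.$$
Take $a_y=u_y^2$ and $b_y=v_y^2+1/m$, where $u_y=(P_t(y)-\frac14)_+$ and $v_y=(P^g_t(y)-\frac14)_+$. Since $\sum_yu_y\ge1/4$, we have $A\ge1/48$.

Let $\Delta_y=|P_t^g(y)-P_t(y)|$. Then $|a_y-b_y|\le2v_y\Delta_y+\Delta_y^2+1/m$, so
$$\frac{(a_y-b_y)^2}{b_y}\le12\Delta_y^2+3m\Delta_y^4+\frac3m.$$
For uniform $g$, the value $P_t^g(y)$ is an average of $m$ i.i.d. variables in $[0,1]$ with mean $P_t(y)$. Thus $\mathbb E_g\Delta_y^2\le1/(4m)$ and $\mathbb E_g\Delta_y^4\le1/(4m^2)$. Summing over the three values of $y$ yields
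$$\mathbb E_g\,\mathrm{KL}(\pi_t\,\|\,\pi_t^g)\le48\cdot3\cdot\frac7m=\frac{1008}m.$$
Finally, $\mathbb P_g[i\notin G]=(1-1/m)^m\ge1/4$ because $m\ge2$. Averaging (2) over $g$ proves the lemma. ∎

**Proof of Theorem 1.** Note that $m\le3\sqrt{T/d}$. If $n=0$, then $N\le6\sqrt{dT}$ and always abstaining satisfies the claim. Assume $n\ge1$, so that $n\ge N/(4m)$. The algorithm uses labels only on rounds where it predicts, so it runs under censored feedback.

*Misclassification error.* Let $\Psi_t$ be the average of $\log\tau(\mathcal F_t,(S_i)_{\le l})$ over $i\in[m]$ and $n\le l<2n$. Each term is nonincreasing in $t$, and is nonnegative because $f^\star\in\mathcal F_t$. By (F1), $\Psi_1\le d\log(e(1+N/d))$.

A mistake requires $P_t(1-y_t)>1/4$. By Lemma 5(1), it decreases $\Psi_t$ by at least $\frac14\log\frac43>\frac1{14}$. This proves the mistake bound.

*Abstention error.* Condition on the adversary's randomness. The algorithm abstains only if $P_t(\perp)>1/4$, so Markov's inequality gives
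$$\mathbb P[c_t=0,\ \hat y_t=\perp]\le\frac4m\sum_i\mathbb E\,\rho(\mathcal F_t,S_i).$$
The class $\mathcal F_t$ is a function of $H_T$. By (F3) and Lemma 6,
$$\frac n4\,\mathbb E\,\rho(\mathcal F_t,S_i)\le I(S_i;H_T)+\frac{3d}2.$$
Lemma 7 and $m^2\ge T/d$ now give
$$\mathbb E[\mathrm{AbsErr}]\le\frac{16T}n\Big(\frac{4032\,T}{m^2}+\frac{3d}2\Big)\lesssim\frac{dT}n\lesssim\frac{T\sqrt{dT}}N.$$
Also $\mathrm{AbsErr}\le T$ always. ∎

## D Proofs of Section 5

**Proof of Lemma 8.** Condition on the decorations and fix positive nodes $\beta<\gamma$. For $b\in C_\beta$ and $c\in C_\gamma$, we have $b\oplus c=x_\beta\oplus x_\gamma$ on all blocks up to and including $\beta$. We first identify a *designated slot* in block $\beta$.

- If $\beta\prec\gamma$, positivity gives $j_\gamma\in R_\beta$. By step (a), the XOR in slot $(\beta,j_\gamma)$ is $\mathrm{enc}_\beta(U_\beta)$.
- If $\beta\lhd\gamma$, then by steps (b) and (c) the XOR in slot $(\beta,\gamma)$ is $\mathrm{enc}_\beta(W_\beta)$.

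Hence (1) holds unless the XOR is marked in some earlier slot.

In a slot of a block before $\beta$, each of $x_\beta$ and $x_\gamma$ holds either the pad of that slot or filler. Their XOR is therefore zero or uniform. In the slots of block $\beta$ before the designated one, $x_\gamma$ holds filler. In the second case this uses that nodes precede names. This filler is independent of $x_\beta$, so the XOR is uniform.

Each earlier slot is thus marked with probability at most $2^{-\lambda}$. The numbers of nodes and slots do not depend on $\lambda$, and a union bound finishes the proof. ∎

**Proof of Lemma 9.** Let $Y\subseteq\mathcal X_0$ have $12$ points, listed in a fixed order. If $Y$ meets two of the instance spaces, it is not shattered. So assume it lies in one of them.

Consider the target $f$ of a regular outcome, and suppose $f$ is not identically zero on $Y$. Call a node *present* if it is positive and its cylinder meets $Y$. Let $\gamma$ be the largest present node, and let $c$ be the first point of $Y\cap C_\gamma$. Choose two more points.

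- Let $\beta$ be the largest present node with $\beta\prec\gamma$, and take $b\in Y\cap C_\beta$. If there is no such node, take $b=c$.
- Let $\beta'$ be the largest present node with $\beta'\lhd\gamma$, and take $b'\in Y\cap C_{\beta'}$. If there is no such node, take $b'=c$.

We claim that
$$Y\cap f^{-1}(1)=Y\cap\big(C_\gamma\cup\mathrm{Dec}(b,c)\cup\mathrm{Dec}(b',c)\big).$$
By (1), the three sets on the right are unions of cylinders of positive nodes, which gives one inclusion. For the other, let $\alpha\ne\gamma$ be present. If $\alpha\prec\gamma$, then $\alpha$ equals $\beta$ or is an ancestor of it, so $C_\alpha\subseteq C_\beta\cup U_\beta$. Otherwise $\alpha\lhd\gamma$, so $\alpha\le\beta'$ and $C_\alpha\subseteq C_{\beta'}\cup W_{\beta'}$. The claim follows from (1).

The restriction of $f$ to $Y$ is therefore determined by the set $Y\cap C_\gamma$ and the points $b,b'$. The nonempty intersections of $Y$ with cylinders form a laminar family, which has at most $2|Y|-1=23$ members. So there are at most $1+23\cdot12^2=3313<2^{12}$ restrictions, and $Y$ is not shattered. ∎

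## E Proofs of Section 6

**Proof of Lemma 10.** We make the two changes in turn.

*Declared labels.* Suppose round $t$ visits $\gamma$ and $y_t=1$. Then $(h_t,j_t)$ is active, so $j_t\in A_s$ for every earlier round $s$ with $h_s=h_t$. If such a round has $y_s=1$, it was an attack and $R_s=A_s$. Hence $\gamma$ is positive. A visited node with $y_t=0$ is not positive.

The declared labels therefore agree with $f^\star$ unless one of the following happens: some copy is irregular, some $x_\gamma$ lies in $C_\beta$ with $\beta\ne\gamma$, or one of the at most $N+T$ draws from $\mu$ lies in some $C_\beta$.

Slot $(\beta,\beta)$ holds independent filler in all these instances. So each such membership has probability at most $2^{-\lambda}$. By Lemma 8 and a union bound, the total failure probability tends to $0$. Both errors are at most $T$, so declaring the labels changes their expectations by $o(1)$.

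*Omitting steps (b) and (c).* With declared labels, we show that this leaves the law of the records unchanged.

Fix a copy and a root-to-leaf path $\Pi$. Condition on the decorations, the name pads $(w[\beta,j])_{\beta\in\mathcal N,j\in[K]}$ and all filler. For $\beta\lhd\delta$, define
$$w'[\beta,\delta]=\begin{cases}w[\beta,\delta]\oplus\mathrm{enc}_\beta(W_\beta)&\text{if }\beta\in\Pi,\\ w[\beta,\delta]&\text{otherwise.}\end{cases}$$
By induction along $<$, the set $W_\beta$ depends only on pads in blocks before $\beta$. So the map $w\mapsto w'$ can be inverted block by block, and the words $w'[\beta,\delta]$ are independent and uniform.

No two nodes of $\Pi$ are related by $\lhd$. The words that (b) and (c) write into the instances on $\Pi$ are therefore distinct coordinates of $w'$. They have the same law as the filler they replace. In both versions, the words written by (a) are the same functions of the decorations, the name pads and the earlier instances on $\Pi$. It follows that the joint law of
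$$\big(\text{decorations},\ \text{name pads},\ (x_\gamma)_{\gamma\in\Pi}\big)\tag{3}$$
is unchanged when (b) and (c) are omitted.

Now fix all randomness outside the construction: the learner's seed, the coins of Algorithm 2, and the coins and filler used in draws from $\mu$. Take any possible value of the sample and the records. In each copy, choose a path containing the nodes that this value visits. Whether the game produces this value is determined by the variables (3) for these paths. The copies are independent, so its probability is the same in both versions. ∎

**Proof of Lemma 11.** Let $\alpha$ be the position of the pointer of copy $h_t$ at the start of round $t$. All its children $\gamma$ have the same set $U_\gamma=:U$. This set is determined by the records of earlier rounds.

Generate the simplified game lazily, drawing each variable of the construction when it is first needed. The bijection at $\alpha$ is not needed to generate $\mathcal G_t$. Neither is the pad $w[\gamma,i]$, for a child $\gamma$ of $\alpha$ and $i\in A_t\setminus J_t$. Indeed, this pad enters only instances with name $i$, and instances at $\gamma$ or below. No node at or below $\gamma$ has been visited. The pair $(h_t,i)$ is not in the sample, differs from $(h_t,j_t)$, and was not drawn in an earlier round because it is active.

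Given the conditioning in the lemma, the bijection and these pads are therefore independent and uniform. The pads of $j_t$ and of the names in $J_t$ are $\mathcal G_t$-measurable.

Define $Q_{t,B}$ as follows. Choose a uniform child $\gamma$ of $\alpha$ and draw an instance from $\nu_{h_t,j_t}$. For each $i\in B$, overwrite slot $(\gamma,i)$ with $w[\gamma,i]\oplus\mathrm{enc}_\gamma(U)$.

In a probe or attack, the child with decoration $(j_t,R_t,y_t)$ is uniform. The words that (a) writes for $i\in R_t\setminus J_t$ are independent and uniform, just like filler. So $x_t$ has law $Q_{t,R_t\cap J_t}$. Finally, $Q_{t,\emptyset}=\nu_{h_t,j_t}$, which gives the claim for clean rounds. ∎

**Proof of Lemma 12.** Let $\Delta_t(h,i)$ be the change in the score of $(h,i)$ during round $t$. It is nonzero only in a probe of copy $h$, which has probability $1/(3k)$. The fraction in step 6 of Algorithm 2 has conditional second moment one. Hence
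$$\sum_t\mathbb E[\Delta_t(h,i)^2\mid\mathcal H_0]\le\frac T{3k}=\sigma^2.\tag{4}$$

*Part 1.* Condition on $\mathcal H_0$ and let $(h,i)\notin J$. By Lemma 11, the probability of abstaining on a probe of copy $h$ does not depend on whether $i\in R_t$. Thus $\mathbb E[\Delta_t(h,i)\mid\mathcal G_t]=0$, and the score of $(h,i)$ is a martingale. By (4) and (F5), it ever reaches $4\sigma$ with probability at most $1/16$.

The pair $(h_t,j_t)$ is uniform and independent of $\mathcal H_{t-1}$. It belongs to $J$ or was drawn earlier with probability at most $(N+T)/K=1/16$. Otherwise it can be inactive only because of its score. So it is inactive with probability at most $1/8$.

*Part 2.* Let $Z$ be the sum of the final scores of the pairs in $J$. A score changes only while it is below $4\sigma$, so its final value is at most $4\sigma+\max_t|\Delta_t(h,i)|$. By (4), this maximum has conditional expectation at most $\sigma$ given $\mathcal H_0$. Since $\mathbb E|J|\le\epsilon N$,
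$$\mathbb E\,Z\le5\sigma\epsilon N.\tag{5}$$

We next compute the drift of the summed scores. Given $\mathcal G_t$, let $B_p$ contain each element of $J_t$ independently with probability $p$, and let $\varphi(p)=\mathbb E\,a_t(B_p)$. Differentiating this polynomial gives
$$p(1-p)\,\varphi'(p)=\mathbb E\Big[a_t(B_p)\sum_{i\in J_t}(\mathbf 1[i\in B_p]-p)\Big].$$
By Lemma 11 and the density of $p_t$,
$$\mathbb E\Big[\sum_{(h,i)\in J}\Delta_t(h,i)\,\Big|\,\mathcal G_t\Big]=\frac13\int_0^1\frac{p(1-p)\varphi'(p)}{\sqrt{p(1-p)}}\cdot\frac{dp}{\pi\sqrt{p(1-p)}}=\frac{a_t(J_t)-a_t(\emptyset)}{3\pi}.$$
Summing over $t$ and using (5) and the choice of $\epsilon$, we obtain
$$\sum_t\mathbb E[a_t(J_t)-a_t(\emptyset)]\le15\pi\sigma\epsilon N\le28\,\epsilon N\sqrt{T/k}\le\frac T4.\qquad∎$$
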